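# A LOWER BOUND FOR EXACT PENALTY FUNCTIONS WITH FEW SLACK VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $m$ inequality constraints, the exact penalty function of Huyer and Neumaier either has a discontinuous Hessian or uses $m$ slack variables. We study how far this alternative can be avoided. We consider penalty terms that depend on the constraint values and on $d$ additional variables, majorize the Euclidean constraint violation, and can be brought down to a level $\tau$ at feasible points by a continuous choice of these variables. If the term is convex in the constraint values and $d\le(1-\theta)m$ with fixed $\theta>0$, the best possible Lipschitz constant of its Hessian has the order $\sqrt m/\tau^2$ as $m\to\infty$, just as for $d=0$. For such terms, a constant independent of $m$ requires $m-O(m^{5/6}\log^{1/6}m)$ additional variables, and $m-\lfloor m^{2/3}\rfloor$ suffice. Without convexity, a number proportional to $m$ is still required.

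**Key words.** exact penalty function, inequality constraints, slack variables, regularization, Lipschitz continuous Hessian, waist inequality

**AMS subject classification.** 90C30

## 1. Introduction

The classical exact penalty functions that use only function values are nonsmooth. Huyer and Neumaier [8] obtained an exact penalty function that is smooth for $\varepsilon>0$ by turning the penalty parameter $\varepsilon$ into a variable. Under a Mangasarian–Fromovitz condition and for a large enough weight, it has no Kuhn–Tucker points with $\varepsilon>0$. Dolgopolik [2, 3] extended the construction and showed that its exactness is equivalent to that of the usual nonsmooth penalty function.

For smooth equality constraints, one new variable gives a penalty function that is twice continuously differentiable for $\varepsilon>0$. For $m$ inequalities, [8, section 7] contains two versions. One has $m$ slack variables and is as smooth as in the equality case. In the other the slack variables are eliminated, and the Hessian has jumps of order $1/\varepsilon$. The jumps can be removed by regularization. However, the analysis of Newton-type methods depends on the Lipschitz constant of the Hessian (see, e.g., [13]), and one would like this constant not to grow with $m$. Since a single variable achieves so much for equations, one may hope that a few more will do the same for inequalities.

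Without additional variables, an obstruction is known. Lipschitz functions on Hilbert space can be approximated uniformly by functions with Lipschitz continuous gradient [10], but Wells [15] and Nemirovskii and Semenov [12] showed that this fails for second derivatives. The example of Wells is a bounded piece of the negative cone, so the case $d=0$ below is a quantitative form of a known phenomenon. Lower bounds for smoothing in the maximum norm are given in [1, 14]. These results concern one smooth function. Additional variables provide a continuum of smooth functions, each of which has to fit only a small part of the feasible set, and $m$ slack variables remove the obstruction altogether. Lower bounds for extended formulations (see the survey [4]) do allow additional variables, but they concern conic descriptions and not the size of derivatives. We know of no earlier bound of the kind proved here for $d>0$.

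We consider penalty terms with $d$ additional variables under two assumptions, made precise in section 2. The first is exactness for Lagrange multipliers of Euclidean norm at most one. The second is that, at feasible points, nearly optimal values of the additional variables can be chosen continuously. Under mild regularity conditions, this follows from the absence of spurious Kuhn–Tucker points. Let $\kappa$ be the scaled Lipschitz constant of the Hessian defined in (2.4), and put $\theta=1-d/m$. We show that

- $\kappa\ge c\,\theta^3\sqrt m/\sqrt{\log(2/\theta)}$ if $d<m$ and the term is convex in the constraint values,
- $\kappa\le C(1+\theta^{3/2}\sqrt m)$ is attained for each $d<m$ by a term that is convex in all variables, and
- $\kappa\ge c\min(\sqrt m,(m/d)^{3/2})$ without any convexity.

Thus, in the convex case, keeping 99% of the slack variables, or replacing them by as many variables of any other kind, improves $\kappa$ by at most a constant factor over keeping none. These are bounds on derivatives in the Euclidean norm, not on iteration counts. They do not apply to penalty functions that use the Jacobian of the constraints.

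The proof exploits that a continuous choice of $d<m$ variables must assign the same value to a large set of feasible points. This set is so large that it nearly carries a sum of small independent random vectors. A function whose Hessian varies slowly cannot distinguish this sum from another one with the same first and second moments, and the other one can be made infeasible.

Section 2 introduces the class of penalty terms. Section 3 contains the comparison of random sums, and section 4 finds the large set by means of Gromov's waist inequality. The lower bound for convex terms is proved in section 5. In section 6 we construct the terms that give the upper bound, and in section 7 we drop convexity.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the associated matrix norm, $y_+$ for the componentwise positive part of $y$, and $\mathbf 1$ for the vector of ones. Inequalities between vectors hold componentwise, and $\preceq$ is the semidefinite order. The letter $g$ always denotes a standard Gaussian vector in $\mathbb R^m$. The letters $c,C,C_0$ denote positive absolute constants, which we have not tried to optimize. For a function $p$ that is twice differentiable at the points of a set $S$, we put
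$$\omega(p,S,\delta):=\sup\{\|p''(y)-p''(y')\|\mid y,y'\in S,\ \|y-y'\|\le\delta\}.$$

## 2. Penalty terms with additional variables

We consider the problem
$$\min\ f(x)\quad\text{s.t.}\quad x\in\mathbf x,\quad F(x)\le0,\tag{2.1}$$
where $\mathbf x$ is a box and $F$ has $m$ components. A *penalty term with $d$ additional variables* is a function $P:\mathbb R^m\times Z\to[0,\infty]$, $Z\subseteq\mathbb R^d$, whose *slices* $P(\cdot,z)$ are lower semicontinuous. It replaces (2.1) by
$$\min\ f(x)+P(F(x),z)\quad\text{s.t.}\quad(x,z)\in\mathbf x\times Z.\tag{2.2}$$
We write $P''$ for the Hessian of a slice. For linear $f$ and $F(x)=x$, this is the Hessian of the penalty function with respect to $x$. We impose no bounds on derivatives with respect to $z$, since these depend on the scaling of $z$.

The penalty terms of [8] have the form
$$\frac1{2\varepsilon}\cdot\frac{\Delta}{1-q\Delta}+\sigma\beta(\varepsilon),\tag{2.3}$$
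with the value $\infty$ if $q\Delta\ge1$. Here $\Delta=\|(y-\varepsilon w)_+\|^2$, or $\Delta=\|y-s-\varepsilon w\|^2$ with a vector $s\le0$ of slack variables. The vector $w$, the numbers $q,\sigma$, and the function $\beta$ are fixed. We may freeze $\varepsilon$ or count it among the components of $z$; the lower bounds cover both readings.

**Assumptions.** Let $\tau>0$ and $a>0$, and let
$$Y:=[-3a\tau,-a\tau]^m.$$
This is a box of strictly feasible constraint values. The number $a$ will be specified in the theorems.

$(H_P)$ $P(y,z)\ge\|y_+\|$ for all $y\in\mathbb R^m$ and $z\in Z$.

$(H_\zeta)$ There is a continuous map $\zeta:Y\to Z$ with $P(y,\zeta(y))\le\tau$ for all $y\in Y$.

Assumption $(H_P)$ is necessary for exactness on the linear programs $\min\{-\lambda^Tx\mid x\le0\}$ with $\lambda\ge0$, $\|\lambda\|\le1$. Indeed, it says precisely that their penalty functions never fall below the optimal value zero. Other bounds on the multipliers are handled by scaling $P$. Both versions of (2.3) satisfy $(H_P)$ when $\sigma\beta(\varepsilon)\ge(\|w\|+\frac12)\varepsilon$, because $\Delta/(2\varepsilon)\ge\sqrt\Delta-\varepsilon/2$ and $\sqrt\Delta\ge\|y_+\|-\varepsilon\|w\|$.

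Assumption $(H_\zeta)$ holds whenever the minimization over $z$ is benign, in either of the following senses.

PROPOSITION 2.1. *Each of the following conditions implies $(H_\zeta)$.*

(i) *$Z$ is convex, $P$ is convex in $z$ and upper semicontinuous in $y\in Y$, and $\inf_zP(y,z)<\tau$ for all $y\in Y$.*

(ii) *$Z$ is compact and convex, $P:Y\times Z\to[0,\infty]$ is continuous, and $\nabla_zP$ exists and is continuous where $0<P<\infty$. Some slice $P(\cdot,z^0)$ is finite on $Y$. For $y\in Y$, the problem $\min_{z\in Z}P(y,z)$ has no Kuhn–Tucker point with $\tau/2\le P(y,z)<\infty$.*

*Proof.* (i) Finitely many of the relatively open sets $\{y\in Y\mid P(y,z^j)<\tau\}$ cover $Y$. Take a subordinate partition of unity $(\chi_j)$ and put $\zeta(y)=\sum_j\chi_j(y)z^j$.

(ii) Let $B:=\max_YP(\cdot,z^0)$, and let $W$ be the compact subset of $Y\times Z$ where $\tau/2\le P\le B$. The direction $v(y,z):=\operatorname{proj}_Z(z-\nabla_zP)-z$ is continuous and nonzero on $W$, and $v^T\nabla_zP\le-\|v\|^2$. By compactness there are $\mu,t_0\in(0,1]$ with
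$$P(y,z+tv(y,z))\le P(y,z)-\mu t\quad\text{for }(y,z)\in W,\ 0\le t\le t_0.$$
Starting from $z^0$, take steps with $t=\min(t_0,P(y,z)-\tau/2)$ if $P(y,z)\ge\tau/2$, and leave $z$ unchanged otherwise. Each iterate depends continuously on $y$. The value of $P$ never increases, and while it exceeds $\tau$, it drops by at least $\mu\min(t_0,\tau/2)$ per step. Hence one fixed iterate serves as $\zeta(y)$ for all $y\in Y$. ∎

The last condition in (ii) asks for the absence of spurious Kuhn–Tucker points, the property established in [8, Theorems 2.1 and 7.2]. It is needed here only for the trivial programs with $f\equiv0$ and $F\equiv y<0$.

We measure smoothness only on the slices selected by $\zeta$, and only near the sets
$$S(z):=\{y\in\mathbb R^m\mid P(y,z)<2\tau\}.$$
Let $M(z)$ be the least number such that, on every open ball of radius $\tau$ with center in $S(z)$, the slice $P(\cdot,z)$ is finite and has a Hessian with Lipschitz constant $M(z)$. If there is no such number, $M(z)=\infty$. We define
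$$\kappa:=1+\tau^2\sup_{z\in\zeta(Y)}M(z).\tag{2.4}$$
For example, (2.3) with slack variables and without the barrier ($q=0$) has quadratic slices, so that $\kappa=1$.

Replacing $P(y,z)$ by $P(\tau y,z)/\tau$ preserves the assumptions and $\kappa$. In the proofs of the lower bounds we may therefore take $\tau=1$.

## 3. Smooth separating functions

A slice may be infinite in places, and we have assumed no bound on the size of its Hessian. We first replace it by a bounded function, using its Moreau envelope.

LEMMA 3.1. *Let $p:\mathbb R^m\to[0,\infty]$ be lower semicontinuous with $p(y)\ge\|y_+\|$, and let $p\le1$ on a nonempty set $K$. Suppose that $p$ is twice continuously differentiable near each point of $S:=\{p<2\}$. Let $0<\eta\le\frac14$ be such that $p+\|\cdot\|^2/(4\eta^2)$ is convex on every open ball of radius $4\eta$ with center in $S$. Then there is a twice continuously differentiable $Q:\mathbb R^m\to[0,1]$ with*
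$$Q(y)=0\ \text{ if }\operatorname{dist}(y,K)\le\eta,\qquad Q(y)=1\ \text{ if }\|y_+\|\ge3,\tag{3.1}$$
$$\omega(Q,\mathbb R^m,\delta)\le C_0\bigl(\omega(p,S,2\delta)+\delta/\eta^3\bigr)\quad\text{for }0<\delta\le\eta/10.\tag{3.2}$$

*Proof.* The function
$$\hat p(y):=\min_u\Bigl(p(u)+\frac{\|y-u\|^2}{2\eta^2}\Bigr)$$
is finite and continuous. It is at most $\frac32$ if $\operatorname{dist}(y,K)\le\eta$. Since $p(u)\ge\|y_+\|-\|y-u\|$, it is at least $\|y_+\|-\eta^2/2$. Fix a smooth $\psi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,\frac32]$ and equals one on $[\frac74,\infty)$. Then $Q:=\psi\circ\hat p$ satisfies (3.1).

Let $y\in U:=\{\hat p<2\}$. Every minimizer $u$ lies in $S$ and satisfies $\|y-u\|<2\eta$. The open ball of radius $4\eta$ around one minimizer therefore contains all others, and the function to be minimized is strictly convex on this ball. Thus the minimizer $u(y)$ is unique. It is continuous in $y$, because limits of minimizers are minimizers.

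The minimizer solves $u+\eta^2\nabla p(u)=y$, and $I+\eta^2p''(u)\succeq\frac12I$. By the inverse function theorem, $u$ is continuously differentiable on $U$, with
$$u'(y)=J(y):=\bigl(I+\eta^2p''(u(y))\bigr)^{-1},\qquad0\preceq J(y)\preceq2I.$$
It follows that $\nabla\hat p=(y-u)/\eta^2$ and $\hat p''=(I-J)/\eta^2$. Hence, on $U$,
$$\|\nabla\hat p\|\le2/\eta,\qquad\|\hat p''\|\le1/\eta^2,\tag{3.3}$$
$$\hat p''(y)-\hat p''(y')=J(y)\bigl(p''(u(y))-p''(u(y'))\bigr)J(y').\tag{3.4}$$
Since $Q$ is constant on the open set $\{\hat p>\frac74\}$, it is twice continuously differentiable everywhere.

Now let $\|y-y'\|\le\delta\le\eta/10$. If $\hat p>\frac74$ at both points, $Q''$ vanishes at both. Otherwise, by (3.3), $\hat p$ stays below $\frac74+\frac15<2$ on the segment joining them. Then $\|u(y)-u(y')\|\le2\delta$, and (3.4) has norm at most $4\omega(p,S,2\delta)$. Along the segment, $\hat p$ changes by at most $2\delta/\eta$ and $\nabla\hat p$ by at most $\delta/\eta^2$. Inserting these estimates and (3.3) into
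$$Q''=\psi'(\hat p)\hat p''+\psi''(\hat p)\nabla\hat p\,\nabla\hat p^T$$
gives (3.2). ∎

The next lemma uses the replacement method of Lindeberg [11]. The connection between limit theorems and the limits of smooth approximation is classical; cf. Bentkus [1].

LEMMA 3.2. *Let $0<a\le1$ and $\bar y\ge-3a\mathbf 1$. Let $A$ be symmetric with $0\preceq A\preceq I$ and $\alpha:=\operatorname{tr}A/m>0$, and suppose that*
$$h:=\frac{50}{\alpha\sqrt m}\le\frac a{10}.$$
*Let $\xi$ have independent components with mean zero, variance one, and $\mathrm E|\xi_i|^3\le2$. Let $Q:\mathbb R^m\to[0,1]$ be twice continuously differentiable, with $Q(y)=1$ for $\|y_+\|\ge3$ and $\mathrm E\,Q(\bar y+hA\xi)\le\frac14$. Then*
$$\omega(Q,\mathbb R^m,a/\sqrt\alpha)\ge\alpha/30000.$$

*Proof.* Rows and columns of $A$ with $A_{ii}=0$ vanish, and we omit these indices from all sums. Put $s_i:=5a/(hA_{ii})\ge50$. Let the $\xi_i'$ be independent of each other and of $\xi$, with
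$$\xi_i'=\begin{cases}s_i&\text{with probability }\pi_i:=1/(1+s_i^2),\\-1/s_i&\text{otherwise.}\end{cases}$$
They have mean zero, variance one, and $\mathrm E|\xi_i'|^3\le s_i$. Put $X:=\bar y+hA\xi$ and $X':=\bar y+hA\xi'$.

We first show that $X'$ is usually infeasible. Call $i$ a *jump* if $\xi_i'=s_i$. The expected number of jumps is
$$\nu:=\sum\pi_i\ge\frac{h^2}{50a^2}\sum A_{ii}^2\ge\frac{h^2\alpha^2m}{50a^2}=\frac{50}{a^2}\ge50,$$
and the variance of this number is at most $\nu$. By Chebyshev's inequality, there are fewer than $\nu/2$ jumps with probability at most $4/\nu\le0.08$.

The variable $R_i:=h\sum_{j\ne i}A_{ij}\xi_j'$ is independent of $\xi_i'$ and has mean zero and variance at most $h^2\le a^2/100$. So the expected number of jumps with $R_i<-a$ is at most $\nu/100$, and there are more than $\nu/4$ of them with probability at most $0.04$. Every other jump satisfies
$$X_i'=\bar y_i+5a+R_i\ge a.$$
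Thus $\|X'_+\|^2\ge\nu a^2/4>9$ with probability at least $0.88$, and
$$\mathrm E\,Q(X')-\mathrm E\,Q(X)\ge\tfrac12.\tag{3.5}$$

Now put $\delta:=a/\sqrt\alpha$ and $\omega:=\omega(Q,\mathbb R^m,\delta)$, which we may assume finite. Subdividing segments gives $\|Q''(y+v)-Q''(y)\|\le(1+\|v\|/\delta)\omega$. Hence $Q(y+v)$ differs from its second order Taylor polynomial at $y$ by at most $\frac\omega2(\|v\|^2+\|v\|^3/\delta)$.

Replace the $\xi_i$ by the $\xi_i'$ one at a time, and let $v_i$ be the $i$th column of $hA$. In step $i$, condition on the other variables and expand around the point obtained by omitting the $i$th summand. The Taylor polynomials for $v=\xi_iv_i$ and $v=\xi_i'v_i$ have the same expectation. Since $A^2\preceq A$, we have $\|v_i\|^2\le h^2A_{ii}$, and therefore
$$\begin{aligned}\mathrm E\,Q(X')-\mathrm E\,Q(X)&\le\omega\sum\Bigl(\|v_i\|^2+\frac{s_i\|v_i\|^3}\delta\Bigr)\\&\le\omega h^2\sum\bigl(A_{ii}+5\sqrt{\alpha A_{ii}}\bigr)\le6\omega h^2\alpha m=\frac{15000\,\omega}\alpha.\end{aligned}$$
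Comparison with (3.5) gives the assertion. ∎

## 4. Fibers of continuous maps

To apply Lemma 3.2, we need a single slice that is small at most values of a random vector. We obtain it from the Gaussian waist inequality of Gromov [7], in the form given by Klartag [9, Theorem 1.1].

THEOREM 4.1 (Gromov). *Let $1\le d\le m$, and let $\tilde g$ be a standard Gaussian vector in $\mathbb R^d$. Every continuous map $\mathbb R^m\to\mathbb R^d$ has a fiber $L$ with*
$$\Pr(\operatorname{dist}(g,L)\le t)\ge\Pr(\|\tilde g\|\le t)\quad\text{for all }t>0.$$

Integration over $t$ gives
$$\mathrm E\operatorname{dist}(g,L)^2\le d,\tag{4.1}$$
which trivially holds for $d=0$ as well. If $d$ is close to $m$, this is little better than what a single point achieves. The following theorem shows that the small gain can be amplified by passing to the convex hull. There we find Gaussian vectors of size $\rho$ up to an error of order $\rho^2$.

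THEOREM 4.2. *Let $0\le d<m$,*
$$\theta:=1-d/m,\qquad b:=\sqrt{2\log(2/\theta)},\tag{4.2}$$
*and let $\zeta:[-b,b]^m\to\mathbb R^d$ be continuous. Then there are a fiber of $\zeta$ with convex hull $K$, a point $\bar y\in K$, and a symmetric matrix $A$ with $0\preceq A\preceq I$ and $\alpha:=\operatorname{tr}A/m\ge\theta/4$ such that*
$$\mathrm E\operatorname{dist}(\bar y+\rho Ag,K)^2\le2\rho^4\alpha m\quad\text{for }0\le\rho\le1.\tag{4.3}$$

*Proof.* Let $T$ be the projection onto $[-b,b]^m$, and let $L$ be a fiber of $\zeta\circ T$ satisfying (4.1). Then $T(L)$ is a fiber of $\zeta$; let $K$ be its convex hull, which is compact. For all $x,y\in\mathbb R^m$,
$$\|x-T(y)\|^2\le\|x-y\|^2+\|x-T(x)\|^2.$$
This is checked componentwise. If $y_i>b$, say, then $|x_i-b|\le|x_i-y_i|$ for $x_i\le b$, and $|x_i-b|=|x_i-T(x)_i|$ for $x_i>b$. Moreover,
$$\mathrm E(|g_i|-b)_+^2=\frac2{\sqrt{2\pi}}\int_0^\infty s^2e^{-(b+s)^2/2}\,ds\le e^{-b^2/2}=\frac\theta2.$$
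Therefore
$$\mathrm E\operatorname{dist}(g,K)^2\le d+\theta m/2=m-\theta m/2.\tag{4.4}$$

Let $G$ be the projection onto $K$. It is nonexpansive and is the gradient of a convex function, so its Jacobian is symmetric with $0\preceq G'\preceq I$ almost everywhere. Put
$$\bar y:=\mathrm E\,G(g)\in K,\qquad A:=\mathrm E\,G'(g)=\mathrm E\,G(g)g^T,$$
where the last equation is integration by parts. The left side of (4.4) equals $m-2\operatorname{tr}A+\mathrm E\|G(g)\|^2$. Hence $2\alpha m\ge\theta m/2+\mathrm E\|G(g)\|^2$, which gives
$$\alpha\ge\theta/4,\qquad\mathrm E\|G(g)\|^2\le2\alpha m.\tag{4.5}$$

Expand $G$ in Hermite polynomials,
$$G(x)=\bar y+Ax+\sum_{j\ge2}G_j(x),$$
where $G_j$ is the component of degree $j$. The components are orthogonal with respect to the Gaussian measure. By Mehler's formula (see, e.g., [5]),
$$G^\rho(x):=\mathrm E\,G\bigl(\rho x+\sqrt{1-\rho^2}\,g\bigr)=\bar y+\rho Ax+\sum_{j\ge2}\rho^jG_j(x).$$
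Since $K$ is convex, $G^\rho$ takes its values in $K$. Thus the left side of (4.3) is at most
$$\sum_{j\ge2}\rho^{2j}\,\mathrm E\|G_j(g)\|^2\le\rho^4\,\mathrm E\|G(g)\|^2,$$
and (4.5) completes the proof. ∎

## 5. The lower bound

We now assume that the slices are convex. This holds for (2.3), and it is necessary if the penalty function of every linear program is to be convex in $x$. Nothing beyond $(H_\zeta)$ is assumed about the dependence on $z$.

THEOREM 5.1. *There are absolute constants $c,C>0$ with the following property. Let $0\le d<m$, let $\theta,b$ be given by (4.2), and let $(H_P)$ and $(H_\zeta)$ hold with $a=10^6b/(\theta^{3/2}\sqrt m)$. Suppose that for each $z\in\zeta(Y)$ the slice $P(\cdot,z)$ is convex, and twice continuously differentiable near each point of $S(z)$.*

*If $\theta^3\sqrt m\ge Cb$, there are $z\in\zeta(Y)$ and $y,y'\in S(z)$ with*
$$\|y-y'\|\le\frac{Cb}{\theta^2}\cdot\frac\tau{\sqrt m},\qquad\|P''(y,z)-P''(y',z)\|\ge\frac{c\,\theta}\tau.\tag{5.1}$$
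*Whether or not $\theta^3\sqrt m\ge Cb$, we have*
$$\kappa\ge c\,\theta^3\sqrt m/b.\tag{5.2}$$

*Proof.* Let $\tau=1$, and assume first that $\theta^3\sqrt m\ge Cb$. Put
$$t:=\frac ab=\frac{10^6}{\theta^{3/2}\sqrt m},\qquad\delta:=\frac{2a}{\sqrt\theta}=\frac{2\cdot10^6\,b}{\theta^2\sqrt m}\le\frac{2\cdot10^6}C\,\theta.$$
We choose $C\ge4\cdot10^6$ so large that this implies
$$a\le\delta\le\frac1{40},\qquad64C_0\delta\le\frac\theta{240000}.\tag{5.3}$$

The map $x\mapsto-2a\mathbf 1+tx$ takes $[-b,b]^m$ onto $Y$. Theorem 4.2 therefore provides $z\in\zeta(Y)$, a point $\bar y$ in $K:=\operatorname{conv}\zeta^{-1}(z)\subseteq Y$, and a matrix $A$ with $\alpha\ge\theta/4$ such that
$$\mathrm E\operatorname{dist}(\bar y+\rho tAg,K)^2\le2\rho^4t^2\alpha m\quad\text{for }0\le\rho\le1.$$
Let $h:=50/(\alpha\sqrt m)$ and $\rho:=h/t$. Then $\rho\le2\cdot10^{-4}$, and since $b\ge1$, also $h\le a/10$. We obtain
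$$\mathrm E\operatorname{dist}(\bar y+hAg,K)^2\le\frac{2h^4\alpha m}{t^2}=\frac{2\cdot50^4}{10^{12}}\Bigl(\frac\theta\alpha\Bigr)^3\le8\cdot10^{-4}.\tag{5.4}$$

The slice $p:=P(\cdot,z)$ is at most one on $\zeta^{-1}(z)$ by $(H_\zeta)$, and hence on $K$ by convexity. Let $Q$ be the function of Lemma 3.1 with $\eta=\frac14$. By (3.1), (5.4), and Markov's inequality, $\mathrm E\,Q(\bar y+hAg)\le\frac14$. Since $\mathrm E|g_i|^3<2$, Lemma 3.2 applies with $\xi=g$. Using $a/\sqrt\alpha\le\delta$ and (3.2), we find
$$\frac\theta{120000}\le\omega(Q,\mathbb R^m,\delta)\le C_0\,\omega(p,S(z),2\delta)+64C_0\delta.$$
Now (5.3) gives $\omega(p,S(z),2\delta)\ge\theta/(240000\,C_0)$, which proves (5.1).

The two points found have distance at most $2\delta<1$, so $M(z)$ is at least a constant multiple of $\theta/\delta$. This gives (5.2), after decreasing $c$. If $\theta^3\sqrt m<Cb$, then (5.2) holds for $c\le1/C$ because $\kappa\ge1$. ∎

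For fixed $\theta$, (5.1) says that a change of order $1/\tau$ in the Hessian can be spread over a distance of order $\tau/\sqrt m$, but no further. This excludes Hölder estimates independent of $m$, and indeed any modulus of continuity independent of $m$. Solving (5.2) for $m-d=\theta m$ and using $\theta\ge1/m$, we obtain a bound on the number of slack variables that can be saved.

COROLLARY 5.2. *Under the assumptions of Theorem 5.1,*
$$m-d\le C\,\kappa^{1/3}\,m^{5/6}(\log2m)^{1/6}.$$

## 6. An example

We construct penalty terms showing that (5.2) has the right order for each fixed $\theta$, and that some slack variables can be saved at no cost in the order of $\kappa$. Let $0\le d<m$, $r:=m-d$, and $\theta:=r/m$.

We need an $r$-dimensional subspace $V\subseteq\mathbb R^m$ with
$$\|v\|_3\le\gamma\|v\|\quad\text{for }v\in V,\qquad\gamma:=3m^{-1/6}+2\sqrt\theta.\tag{6.1}$$
Its existence is a standard fact. For $\theta\ge\frac14$, every subspace will do. Otherwise, let $B$ be an $m\times r$ matrix with independent standard Gaussian entries. The inequalities of Chevet and Gordon [6] give
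$$\mathrm E\max_{\|x\|=1}\|Bx\|_3\le\mathrm E\|g\|_3+\sqrt r\le(2m)^{1/3}+\sqrt r,$$
$$\mathrm E\min_{\|x\|=1}\|Bx\|\ge\sqrt m-\sqrt r\ge\sqrt m/2.$$
The first expectation is at most $\gamma$ times the second. So there is a $B$ of full rank for which the maximum is at most $\gamma$ times the minimum, and we take its range as $V$.

Let $\Pi$ be the orthogonal projector onto $V$, and identify $Z:=V^\perp$ with $\mathbb R^d$. We regularize $\frac12\|y_+\|^2$ by
$$\Phi(y):=\sum_{i=1}^m\varphi(y_i),\qquad\varphi(t):=\frac{\sqrt m}2\int_0^{1/\sqrt m}(t-s)_+^2\,ds,$$
and define, for fixed $\varepsilon>0$,
$$P(y,z):=\varepsilon\,\Phi(u/\varepsilon)+\frac{\|y-u\|^2}{2\varepsilon}+2\varepsilon,\qquad u:=\Pi y+z.\tag{6.2}$$

THEOREM 6.1. *The expression (6.2) is jointly convex in $(y,z,\varepsilon)$ for $\varepsilon>0$. It satisfies $(H_P)$, and it satisfies $(H_\zeta)$ with $\tau=2\varepsilon$ for every $a>0$. Moreover, $0\preceq P''\preceq I/\varepsilon$ and*
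$$\kappa\le C(1+\theta^{3/2}\sqrt m).$$
*In particular, $\kappa$ is bounded by an absolute constant if $m-d\le m^{2/3}$.*

*Proof.* Convexity holds because (6.2) is the perspective of a convex function of $(y,z)$. By Jensen's inequality, $\varphi(t)\ge\frac12(t-1/(2\sqrt m))_+^2$. With $\frac12s^2\ge s-\frac12$ we get
$$\Phi(y)\ge\bigl\|\bigl(y-\mathbf 1/(2\sqrt m)\bigr)_+\bigr\|-\tfrac12\ge\|y_+\|-1,$$
and hence
$$P(y,z)\ge\|u_+\|+\|y-u\|+\varepsilon/2\ge\|y_+\|+\varepsilon/2.\tag{6.3}$$
For $y\le0$ and $z=\zeta(y):=y-\Pi y$, we have $u=y$ and $P(y,z)=2\varepsilon$.

Next, $\varphi''(t)=\min(1,\sqrt m\,t_+)$, and
$$\varepsilon P''(y,z)=\Pi\operatorname{Diag}\bigl(\varphi''(u_i/\varepsilon)\bigr)\Pi+I-\Pi.$$
This gives the bounds on $P''$. For a unit vector $v$, Hölder's inequality and (6.1) yield
$$\bigl|v^T(P''(y,z)-P''(y',z))v\bigr|\le\frac{\sqrt m}{\varepsilon^2}\sum_i|(\Pi(y-y'))_i|\,(\Pi v)_i^2\le\frac{\sqrt m\,\gamma^3}{\varepsilon^2}\|y-y'\|.$$
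Thus $\kappa\le1+4\sqrt m\,\gamma^3\le C(1+\theta^{3/2}\sqrt m)$. Finally, $\theta^{3/2}\sqrt m=r^{3/2}/m$. ∎

As in [8], one may also minimize over $\varepsilon$. If a feasible point $x^*$ minimizes $f+\|F_+\|$ on $\mathbf x$, then (6.3) shows that the penalty function is at least $f(x^*)+\varepsilon/2$. Its infimum is $f(x^*)$, and it is approached only as $\varepsilon\to0$.

For convex slices and bounded $\kappa$, the number of slack variables that can be saved therefore lies between the orders $m^{2/3}$ and $m^{5/6}\log^{1/6}m$. We have not determined the exact exponent.

*Remark.* The continuity in $(H_\zeta)$ cannot be omitted. Let $d=1$, $\tau=4\varepsilon$, and $Z=[0,1]$, with $a$ as in Theorem 5.1. Let $s:Z\to Y$ be a smooth curve that passes within distance $\varepsilon$ of every point of $Y$. Then
$$P(y,z)=\frac{\|y-s(z)\|^2}{2\varepsilon}+\frac\varepsilon2$$
satisfies $(H_P)$, has convex quadratic slices, and $\min_zP(y,z)\le\varepsilon$ on $Y$. So one variable can imitate all slack variables if it is optimized globally. For large $m$, however, Theorem 5.1 and Proposition 2.1(ii) show that some $P(y,\cdot)$ with $y\in Y$ has a Kuhn–Tucker point with value at least $2\varepsilon$.

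## 7. More general penalty terms

Without convexity, a slice need not be small on the convex hull of a fiber, and Theorem 4.2 is no longer of use. If $d/m$ is small, we can work with (4.1) directly. How small it must be depends only on the negative curvature of the slices.

THEOREM 7.1. *There are absolute constants $c,C>0$ with the following property. Let $\ell\ge0$, and let $(H_P)$ and $(H_\zeta)$ hold with $a=500/\sqrt m$. Suppose that for each $z\in\zeta(Y)$ the slice $P(\cdot,z)$ is twice continuously differentiable near each point of $S(z)$, and that $P(\cdot,z)+\ell\|\cdot\|^2/(2\tau)$ is convex on every open ball of radius $\tau/\sqrt{1+\ell}$ with center in $S(z)$. If*
$$m\ge C(1+\ell)d\quad\text{and}\quad m\ge C(1+\ell)^3,\tag{7.1}$$
*then there are $z\in\zeta(Y)$ and $y,y'\in S(z)$ with*
$$\|y-y'\|\le\frac{1000\,\tau}{\sqrt m}<\tau,\qquad\|P''(y,z)-P''(y',z)\|\ge\frac c\tau.$$

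*Proof.* Let $\tau=1$, $\eta:=\frac14(1+\ell)^{-1/2}$, and $h:=50/\sqrt m=a/10$. By (7.1), $a/\eta^3\le32000/\sqrt C$. For large $C$ we thus have $a\le\eta/10$ and $C_0a/\eta^3\le1/60000$.

As in [9], we transport the Gaussian measure to a cube. Define $T:\mathbb R^m\to Y$ by
$$T(x)_i:=-2a+h\sqrt3\,\operatorname{erf}(x_i/\sqrt2).$$
Then $T(g)=-2a\mathbf 1+h\xi$, where the $\xi_i$ are independent and uniformly distributed on $[-\sqrt3,\sqrt3]$. They satisfy the moment conditions of Lemma 3.2. The map $T$ has Lipschitz constant $h\sqrt{6/\pi}\le h\sqrt2$. Applying (4.1) to $\zeta\circ T$, we find $z\in\zeta(Y)$ such that $K:=\zeta^{-1}(z)$ satisfies
$$\mathrm E\operatorname{dist}(T(g),K)^2\le2h^2d=5000\,d/m\le\eta^2/4,$$
provided that $C\ge320000$.

Lemma 3.1, applied to $p:=P(\cdot,z)$, gives a function $Q$ with $\mathrm E\,Q(T(g))\le\frac14$. By Lemma 3.2 with $A=I$ and by (3.2),
$$\frac1{30000}\le\omega(Q,\mathbb R^m,a)\le C_0\,\omega(p,S(z),2a)+\frac1{60000}.$$
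The assertion follows, since $2a=1000/\sqrt m<1$. ∎

A nonnegative function with a Lipschitz continuous Hessian cannot have much negative curvature where it is small. This removes the assumption on $\ell$.

COROLLARY 7.2. *If $(H_P)$ and $(H_\zeta)$ hold with $a=500/\sqrt m$, then*
$$\kappa\ge c\min\bigl(\sqrt m,\ (m/d)^{3/2}\bigr),$$
*where the second entry is omitted for $d=0$.*

*Proof.* Let $\tau=1$ and $\kappa<\infty$, and put $\delta:=\frac12\kappa^{-1/3}$. For $z\in\zeta(Y)$, $p:=P(\cdot,z)$, $y\in S(z)$, and a unit vector $v$, Taylor's formula gives
$$0\le p(y+\delta v)+p(y-\delta v)\le4+\delta^2v^Tp''(y)v+\kappa\delta^3/3.$$
Since $\kappa\delta^3=\frac18$, it follows that $p''\succeq-5\delta^{-2}I$ on the ball of radius $\delta$ around $y$. Put $\ell:=5\delta^{-2}$. Then $(1+\ell)^{-1/2}\le\delta$, so the slices satisfy the assumptions of Theorem 7.1, and $1+\ell\le21\kappa^{2/3}$.

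If the first inequality in (7.1) fails, then $\kappa\ge c(m/d)^{3/2}$. If the second fails, then $\kappa\ge c\sqrt m$. If both hold, Theorem 7.1 gives $\kappa\ge c\sqrt m$. ∎

Together with Theorem 6.1, this shows that $\sqrt m$ is the optimal order of $\kappa$ for $d\le m^{2/3}$ even among nonconvex terms. It also shows that a bound on $\kappa$ independent of $m$ forces $d\ge c\,\kappa^{-2/3}m$ for large $m$. We do not know whether nonconvex terms can improve on the order $\sqrt m$ for some $d$ between $m^{2/3}$ and $(1-\theta)m$ with fixed $\theta>0$.
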